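\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Multivariate Extremes for Tame Observables]{Multivariate Dynamical Extremes for Tame Observables of Smooth Systems}
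\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multivariate extremes, point processes, tail process, subanalytic sets, hyperbolic systems}
\subjclass[2020]{37A50, 37D20, 60G70, 60G55, 32B20}

\begin{abstract}
Corveddu's limit theorem for the decorated point process of multivariate extremes assumes that a tail process exists and that two dependence conditions hold. We derive these assumptions from the geometry of the system when the observable is tame, which means that, up to a monotone change of scale, each component is subanalytic in suitable smooth local coordinates. For tame observables, the tail process exists for every $C^\infty$ map of a compact manifold that preserves a continuous positive density. The map need not be analytic or mixing. For $C^\infty$ expanding maps we obtain convergence to a Poisson cluster process with no further hypothesis. The same holds for volume-preserving $C^\infty$ Anosov diffeomorphisms and ergodic toral automorphisms under a transversality condition. For toral automorphisms this condition is automatic when the components are decreasing functions of the distances to real-analytic sets. Examples show that finite smoothness of the map is not enough, that tameness cannot be replaced by smoothness, and that without transversality the joint law of the maxima may have no limit although each margin converges.
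\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When several quantities are measured along one orbit of a chaotic system, their large values come in clusters, and a cluster may involve different quantities at different times. A limit theorem for such data should say when the clusters occur and what they look like. Point processes whose marks are whole clusters were introduced for this purpose by Basrak, Planini\'c and Soulier~\cite{BPS}, building on the tail process of Basrak and Segers~\cite{BS}. They were adapted to dynamical systems by Freitas, Freitas and Todd~\cite{FFT}. After the multivariate extreme value laws of~\cite{AFFT}, Corveddu~\cite{Cor} extended the theory to vectors whose components are normalised separately. The main theorem of~\cite{Cor} gives a Poisson limit under three assumptions: the existence of an anchored tail process, a mixing condition $\D$, and a condition $\D'$ on short returns.

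The first assumption asks that infinitely many ratios of small measures converge, and it does not follow from mixing. In~\cite{Cor}, as in~\cite{FFT} and the recent~\cite{LD}, it is checked for each observable by computing the limits. The compound Poisson theorems of Haydn and Vaienti~\cite{HV} and Yang~\cite{Ya} for general null sets likewise assume that the probabilities of short returns converge. Such limits have been computed for observables maximised at a point~\cite{FFT,PS}, at several points of one orbit~\cite{AFFR}, on the diagonal of a coupled system~\cite{FGGV}, and on dynamically defined Cantor sets~\cite{CFFT}. For invertible systems $\D'$ is a second difficulty. The closest work there is that of Carney, Holland and Nicol~\cite{CHN}. They found the law of the maximum for a single function of the distance to a segment, for hyperbolic automorphisms of the two-torus and, when the segment is transversal, for dispersing billiards.

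Our first contribution is to remove the assumption on the tail process for a large class of observables, which we call tame. It contains monotone functions of real-analytic functions with arbitrary singularities, of Morse--Bott functions, and of distances to smooth submanifolds. We prove that a tame observable has a tail process over every $C^\infty$ map with a continuous positive invariant density, and also over a class of piecewise smooth maps. The starting point is the theorem of Comte, Lion and Rolin~\cite{CLR} on volumes of subanalytic sets. It does not apply directly, because preimages of subanalytic sets under smooth maps need not be subanalytic. The new step is a comparison inequality, Lemma~\ref{lem:compare}, which allows an arbitrary smooth map to enter the events whose measure is computed.

Our second contribution is a convergence theorem in which none of the three assumptions remains. It holds for every tame observable over a $C^\infty$ expanding map. It also holds over volume-preserving $C^\infty$ Anosov diffeomorphisms and ergodic toral automorphisms, in any dimension, if the tame observable satisfies a transversality condition. This condition involves only the shape of the exceedance sets and the stable and unstable directions. No information on the recurrence of the extremal sets is needed. The condition cannot be omitted: for the cat map we give two components that satisfy extreme value laws separately but have no joint law.

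These results concern invariant measures with a density bounded away from zero and infinity. Unlike the conditional theorem of~\cite{Cor}, they say nothing about general stationary sequences or fractal extremal sets.

Section~\ref{sec:setting} fixes the setting and states the main theorem. Section~\ref{sec:tail} constructs the tail process, and Section~\ref{sec:conv} proves convergence of the point process under a mixing estimate and $\D'$. Section~\ref{sec:systems} verifies these for expanding and hyperbolic systems. Section~\ref{sec:cons} treats maxima and the spectral measure, and contains the counterexamples.

\section{Multivariate extremes and tame observables}\label{sec:setting}

Let $\X$ be a compact connected Riemannian manifold of dimension $N$ without boundary, and let $T\colon\X\to\X$ preserve a probability measure $\mu$. Smooth always means $C^\infty$. Negative times refer to the natural extension of $T$. The observable is $\psi=(\psi_1,\dots,\psi_d)\colon\X\to(\R^m)^d$. On $(\R^m)^d$ we use the norm $\|y\|=\max_i|y_i|$.

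\subsection{Clusters and the tail process}

Take nonincreasing thresholds $u_{n,i}(\tau)$ such that
\begin{equation}\label{eq:thresholds}
U_{n,i}(\tau)=\{|\psi_i|>u_{n,i}(\tau)\}\quad\text{satisfies}\quad n\mu(U_{n,i}(\tau))\to\tau\qquad(\tau>0),
\end{equation}
and put $U_n(\tau)=\bigcup_iU_{n,i}(\tau)$. The normalised observations of~\cite{Cor} are $u_{n,i}^{-1}(|\psi_i|)\psi_i/|\psi_i|$, with the topology induced by the inversion $y\mapsto y/|y|^2$. We work directly with their inverses,
\[
\xi_n=(\xi_{n,1},\dots,\xi_{n,d}),\qquad \xi_{n,i}=\frac{1}{u_{n,i}^{-1}(|\psi_i|)}\,\frac{\psi_i}{|\psi_i|}.
\]

Let $l_0$ be the space of two-sided sequences in $(\R^m)^d$ that tend to zero, with the supremum norm. Finite sequences are completed by zeros. Let $\tilde\pi\colon l_0\to\tilde l_0$ be the quotient by the shift, with the quotient metric. Given $k_n\to\infty$ with $k_n=o(n)$, put $r_n=\lfloor n/k_n\rfloor$ and
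\[
N_n=\sum_{b\ge1}\delta_{(b/k_n,\ \tilde\pi(\xi_n\circ T^j:\ (b-1)r_n\le j<br_n))}.
\]
This is a point process on $[0,\infty)\times(\tilde l_0\setminus\{0\})$. A subset of this space is called bounded if its times are bounded and its marks are bounded away from $0$. Weak convergence refers to the corresponding weak$^\#$ topology.

A sequence $Y=(Y_j)_{j\in\Z}$ is the \emph{tail process} if, for all $\tau>0$ and $q\ge0$,
\[
\mathcal L\bigl((\tau\,\xi_n\circ T^j)_{|j|\le q}\ \big|\ U_n(\tau)\bigr)\to\mathcal L\bigl((Y_j)_{|j|\le q}\bigr),
\]
and $Y/\|Y_0\|$ is independent of $\|Y_0\|$. The \emph{anchored tail process is well defined} if moreover $Y\in l_0$ almost surely and
\[
\vartheta=\mathbb P\Bigl(\sup_{j<0}\|Y_j\|\le1\Bigr)>0.
\]
These are assumptions (i)--(iv) of~\cite[Section 3.2]{Cor}. In that case let $Z$ have the law of $Y$ conditioned on the last event, and put $Q=Z/\|Z\|$ and $\hat\Gamma=\lim_nn\mu(U_n(1))$. The limit process is
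\[
N_\infty=\sum_l\delta_{(t_l,\ \tilde\pi(Q^{(l)})/s_l)},
\]
where $(t_l,s_l)$ is a Poisson process on $(0,\infty)^2$ with intensity $\vartheta\hat\Gamma\,\mathrm{Leb}$, and the $Q^{(l)}$ are independent copies of $Q$, independent of it.

For a set $U$ write
\[
U^{q,r}=U\cap\bigcup_{q<j<r}T^{-j}U.
\]
\textbf{Condition $\D'$} for the sequence $(r_n)$ states that
\[
\lim_{q\to\infty}\limsup_{n\to\infty}n\mu\bigl(U_n(\tau)^{q,r_n}\bigr)=0\qquad\text{for every }\tau>0.
\]
\textbf{Condition $\D$} concerns events defined by placing finitely many normalised observations in boxes or their complements. It asks that such an event have covariance $o(1/n)$ with the avoidance of such events during time intervals of length $O(n)$ that start after a gap $t_n=o(n)$; see~\cite[Section 3.1]{Cor}. We shall prove the stronger Lemma~\ref{lem:mix}.

The main theorem of~\cite{Cor} states that $N_n\to N_\infty$ weakly if the anchored tail process is well defined and $\D$, $\D'$ hold with $k_nt_n=o(n)$. Our proofs do not use it.

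\subsection{Tame observables}

Subanalytic will mean globally subanalytic~\cite{DM}. The restriction of a real-analytic function to a compact cube is subanalytic, and so is every semialgebraic function. We call a map $\X\to\R^l$ \emph{tame} if every point has a smooth chart in which the restriction of the map to a closed cube centred at that point is subanalytic.

\begin{definition}
The observable $\psi$ is \emph{tame} if for each $i$ there are a tame map $(f_i,\nu_i)\colon\X\to[0,\infty)\times\mathbb S^{m-1}$ and a strictly decreasing function $g_i\colon(0,\eps_0]\to(0,\infty)$ such that
\[
\psi_i=g_i(f_i)\,\nu_i\ \text{ on }\{0<f_i<\eps_0\},\qquad |\psi_i|\le g_i(\eps_0)\ \text{ on }\{f_i\ge\eps_0\},
\]
and $\mu(f_i=0)=0<\mu(f_i<\eps)$ for all $\eps>0$.
\end{definition}

The charts may depend on $i$. Since $f_i$ can be truncated, tameness only needs to be checked where $f_i$ is small. For $m=1$ and $\nu_i=1$, possible choices of $f_i$ are the modulus of a real-analytic function, a nonnegative function that is Morse--Bott along its zero set, the distance to a compact smooth submanifold, and the distance to a compact subanalytic subset of a flat torus. In each case the zero set must be nonempty and null.

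A subset of $\X$ is \emph{tame} if, near each point, it is a finite Boolean combination of sets each of which is subanalytic in some smooth chart at that point.

\begin{definition}
The system $(\X,T,\mu)$ is \emph{piecewise smooth} if the following hold.
\begin{enumerate}[(i)]
\item There are a finite partition of $\X$ into tame sets $P_a$ and smooth maps $T_a$, defined on a neighbourhood of $\overline{P_a}$, with $T=T_a$ on $P_a$.
\item The measure $\mu$ has a density $h$ that is bounded away from zero and is an $L^\infty$ limit of finite linear combinations of indicators of tame sets.
\end{enumerate}
\end{definition}

Every continuous function is such a limit. Thus every smooth map with a continuous positive invariant density is a piecewise smooth system.

For a tame observable over a piecewise smooth system, Proposition~\ref{prop:ratio} will show that
\begin{equation}\label{eq:G}
\mu(f_i<\eps)\sim G_i(\eps):=c_i\,\eps^{a_i}|\log\eps|^{b_i}\qquad(\eps\to0)
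\end{equation}
with $c_i,a_i>0$ and $b_i\ge0$. We decrease $\eps_0$ so that $G_i$ is increasing on $(0,\eps_0]$, and we choose $u_{n,i}(\tau)=g_i(G_i^{-1}(\tau/n))$. Up to null sets, and up to changes of size $O(1/n)$ in $\xi_n$, we may then take
\begin{equation}\label{eq:zeta}
U_{n,i}(\tau)=\{f_i<G_i^{-1}(\tau/n)\},\qquad \xi_n=\frac\zeta n,\qquad \zeta_i=\frac{\nu_i}{G_i(f_i)}\one_{\{0<f_i<\eps_0\}}.
\end{equation}
We use these versions throughout.

\begin{remark}
Other thresholds $u'_{n,i}$ satisfying~\eqref{eq:thresholds} lead to the same limits. Indeed, $u_{n,i}(\tau')\ge u'_{n,i}(\tau)\ge u_{n,i}(\tau'')$ for $\tau'<\tau<\tau''$ and large $n$. Hence the two versions of $\xi_n$ differ by $o(1)$, uniformly on $\{\|\xi_n\|\le C\}$ for each $C$.
\end{remark}

\subsection{The main theorem}

We use two mixing properties. In both, $C>0$ and $\theta\in(0,1)$ are constants.

\medskip\noindent\textbf{Condition (L).} For all Lipschitz $\varphi$, all $\chi\in L^1(\mu)$ and all $t\ge0$,
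\[
|\Cov(\varphi,\chi\circ T^t)|\le C\theta^t(\|\varphi\|_\infty+\Lip\varphi)\|\chi\|_1 .
\]
\textbf{Condition (M).} For all $k\ge1$, all $t\ge0$ and all Lipschitz $\varphi_0,\dots,\varphi_k\colon\X\to[0,1]$,
\[
\Bigl|\Cov\Bigl(\varphi_0,\prod_{l=1}^k\varphi_l\circ T^{t+l}\Bigr)\Bigr|\le C\theta^t\Bigl(1+\sum_{l=0}^k\Lip\varphi_l\Bigr).
\]
Clearly (L) implies (M).

By a \emph{conservative partially hyperbolic system} we mean a smooth diffeomorphism that preserves a smooth volume $\mu$ and has a partially hyperbolic splitting $E^s\oplus E^c\oplus E^u$ with $E^s,E^u\ne0$. The bundle $E^c$ may be trivial. A \emph{$u$-wall} is a compact set on which some $C^1$ function $g$ vanishes and $dg|_{E^u}$ is nowhere zero. An $s$-wall is defined in the same way with $E^s$. Points are walls of both kinds. We measure the thickness of the exceedance sets by
\[
w_{n,i}(x)=\dist\bigl(x,\X\setminus U_{n,i}(\tau)\bigr).
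\]

\begin{definition}\label{def:trans}
A tame observable is \emph{transversal} if for all $\tau,\eta>0$ there are a constant $\Lambda$, finite unions $S^u$, $S^s$ of $u$-walls and of $s$-walls, and Borel sets $\Omega_{n,i}\subset U_{n,i}(\tau)$ with $\limsup_nn\sum_i\mu(U_{n,i}(\tau)\setminus\Omega_{n,i})\le\eta$, such that
\begin{equation}\label{eq:trans}
\dist(x',S^u)\le\Lambda w_{n,i}(x)\qquad\text{or}\qquad\dist(x,S^s)\le\Lambda w_{n,i'}(x')
\end{equation}
for all large $n$, all $i,i'$, and all $x\in\Omega_{n,i}$, $x'\in\Omega_{n,i'}$.
\end{definition}

For instance, \eqref{eq:trans} holds if every $x\in\Omega_{n,i}$ is within $\Lambda w_{n,i}(x)$ of both $S^u$ and $S^s$. For distances to submanifolds, it suffices that their tangent spaces contain neither $E^u$ nor $E^s$ at almost every point (Proposition~\ref{prop:geom}).

\begin{theorem}\label{thm:main}
Let $\psi$ be a tame observable over a piecewise smooth system.
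\begin{enumerate}[(a)]
\item The tail process exists. If $\D'$ holds for some $r_n\to\infty$ with $r_n=o(n)$, then the anchored tail process is well defined.
\item Suppose either that \textup{(L)} holds, or that the system is conservative partially hyperbolic, \textup{(M)} holds and $\psi$ is transversal. Then $\D$ holds, $\D'$ holds for every $r_n=o(n)$, and $N_n\to N_\infty$ weakly for every $k_n\to\infty$ with $k_n=o(n)$.
\end{enumerate}
\end{theorem}

Thus, in this setting, part (a) makes the first hypothesis of the theorem of~\cite{Cor} redundant, and part (b) removes all three.

\begin{corollary}\label{cor:main}
The conclusions of Theorem~\ref{thm:main}(b) hold in each of the following cases.
\begin{enumerate}[(1)]
\item $T$ is a smooth expanding map, $\mu$ is its absolutely continuous invariant measure, and $\psi$ is tame.
\item $T$ is a smooth Anosov diffeomorphism preserving a smooth volume $\mu$, or an ergodic toral automorphism with Haar measure, and $\psi$ is tame and transversal.
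\item $T$ is an ergodic toral automorphism with Haar measure, and $\psi_i=g_i(\dist(\cdot,K_i))$. Here $g_i$ is positive and strictly decreasing, and $K_i\ne\emptyset$ is the zero set of a real-analytic function on the torus that does not vanish identically.
\end{enumerate}
\end{corollary}

\section{Existence of the tail process}\label{sec:tail}

\subsection{Subanalytic families}

A function is \emph{constructible} if it is a polynomial in subanalytic functions and logarithms of positive subanalytic functions. \emph{Definable} will mean definable in the structure $\R_{\mathrm{an},\exp}$ generated by the subanalytic sets and the exponential. Each of the two classes of sets, subanalytic and definable, is closed under Boolean operations, products and projections, hence under first-order definitions. We use the following known results.

\begin{enumerate}[(S1)]
\item If $g(t,s)$ is subanalytic, there is an integer $p\ge1$ such that every $g(\cdot,s)$ has a convergent expansion at $0^+$ in integer powers of $t^{1/p}$. The leading exponent takes finitely many values as $s$ varies. This follows from the preparation theorem, see~\cite{LR} or~\cite[Theorem 2.4]{CM}.
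\item If $\mathbf A\subset\R^l\times\R^N$ is subanalytic with bounded fibres $\mathbf A_y$, then $y\mapsto\vol(\mathbf A_y)$ is constructible, see~\cite{CLR} or~\cite[Theorem 1.3]{CM}.
\item Definable subsets of $\R$ are finite unions of points and intervals. A definable function of one variable is continuous outside a finite set and has one-sided limits in $[-\infty,\infty]$~\cite{DM}.
\item For a definable family of subsets $\mathbf A_y$ of a fixed cube, the $r$-neighbourhood of $\partial\mathbf A_y$ has volume at most $Cr$ for $r\le1$, uniformly in $y$~\cite[Chapter 5]{YC}.
\end{enumerate}

Write $L=\log(1/t)$. By (S1), a constructible function of $t$ alone is, near $0^+$, a polynomial in $L$ whose coefficients are convergent Puiseux series. If it is positive, it is therefore asymptotic to $v_0t^aL^k$ with $v_0>0$, $a$ rational and $k$ a nonnegative integer.

\begin{lemma}\label{lem:expand}
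Let $V(t,s)$ be constructible for small $t,s>0$, and let $a$ be rational. There are $s_0,\gamma>0$, $b\ge1$ and finitely many functions $W_{a',l}$, with $a'\le a$ and $l\ge0$ an integer, such that
\[
V(t,s)=\sum_{a',l}W_{a',l}(s)\,t^{a'}L^l+O(t^{a+\gamma})
\]
uniformly in the region $0<s<s_0$, $0<t\le s^b$.
\end{lemma}

\begin{proof}
Suppose that a subanalytic property of $(t,s)$ holds, for each small $s$, on some interval $0<t<t(s)$. The largest admissible $t(s)\le1$ is a positive subanalytic function, so it exceeds a power of $s$. The property thus holds in a region of the stated form.

The Puiseux coefficients of a subanalytic function $g(t,s)$ are successive limits, hence subanalytic in $s$. The preceding observation, applied to a bound on the remainder, proves the lemma for $g$.

If $g>0$, then for small $s$ its leading term is $g_0(s)t^{a_0}$ with $a_0$ fixed, and
\[
\log g=\log g_0(s)-a_0L+\log\frac{g}{g_0(s)t^{a_0}}.
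\]
In a region of the stated form the last quotient lies in $[1/2,2]$, so its logarithm is subanalytic. There we also have $|\log g_0(s)|\le C|\log s|\le CL$. Hence, in such a region, $V$ is a finite sum of terms $w(s)L^lg(t,s)$ with $g$ subanalytic and $w(s)=O(L^C)$. Expand each $g$, and decrease $\gamma$ to absorb the powers of $L$.
\end{proof}

By a \emph{base family} we mean a subanalytic family $(B_t)_{0<t<t_0}$ of subsets of a fixed cube in $\R^N$ with $v(t)=\vol(B_t)>0$. On $\R^0$, volume is counting measure. We write $\mathsf P_t$ for the uniform distribution on $B_t$. The next lemma says that a coordinate either has a convergent density or approaches one of finitely many points at a polynomial rate.

\begin{lemma}\label{lem:coord}
Let $(B_t)$ be a base family with $N\ge1$, and let $p_t$ be the density of $x_1$ under $\mathsf P_t$. There are a finite set $F\subset\R$ and an integrable function $p$ with the following properties.
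\begin{enumerate}[(i)]
\item As $t\to0$, $p_t\to p$ pointwise and boundedly on compact subsets of $\R\setminus F$.
\item For every $\eta>0$, all sufficiently small $\rho,\kappa>0$ satisfy
\[
\limsup_{t\to0}\mathsf P_t\bigl(t^\kappa\le\dist(x_1,F)<\rho\bigr)\le\eta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (S2), $p_t(s)$ is definable in $(t,s)$. By (S3), the limit $p(s)\in[0,\infty]$ exists, and it is definable. It is integrable by Fatou's lemma, hence finite outside a finite set. Let $t(s)\le t_0$ be maximal such that $p_t(s)\le p(s)+1$ for all $t<t(s)$. This function is positive and definable. Choose $F$ so that $p$ and $t(\cdot)$ are finite and continuous outside $F$. This gives (i).

For (ii), fix $c\in F$ and put $V(t,s)=\vol\{x\in B_t:|x_1-c|<s\}$. Let $v(t)\sim v_0t^aL^k$ and apply Lemma~\ref{lem:expand} with this $a$. Since $0\le V\le v$, letting $t\to0$ with $s$ fixed shows that all terms of larger order than $t^aL^k$ vanish. Thus
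\[
t^{-a}V(t,s)=\sum_{l=0}^kW_l(s)L^l+O(t^\gamma)\qquad(s<s_0,\ t\le s^b).
\]
Put $\sigma=\log(1/s)$. The polynomial on the right is bounded by $CL^k$ for $b\sigma\le L\le2b\sigma$. Rescaling $L$ by $\sigma$ and using the equivalence of norms on polynomials of degree at most $k$, we get $|W_l(s)|\le C\sigma^{k-l}$. With $W=W_k/v_0$ it follows that
\[
\mathsf P_t(|x_1-c|<s)=W(s)+O(\sigma/L)+o(1)\qquad(t\to0),
\]
uniformly in the same region. In particular, $W$ is bounded and nondecreasing. For $\kappa<1/b$ we may take both $s=\rho$ and $s=t^\kappa$, and we obtain
\[
\limsup_{t\to0}\mathsf P_t(t^\kappa\le|x_1-c|<\rho)\le W(\rho)-W(0^+)+C\kappa .
\]
The right-hand side tends to zero with $\rho$ and $\kappa$.
\end{proof}

\subsection{Smooth maps}

A smooth map can send a line to a curve that meets it in a Cantor set of positive length. So (S2) and (S3) do not apply to events that involve $T$. The next lemma replaces them.

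Call a family $(A_t)$ \emph{admissible} if $A_t=\mathbf A_{\gamma(t)}$, where $\mathbf A$ is a subanalytic family and $\gamma$ is a definable curve of parameters. For $A_t\subset\R^N\times\R^p$ and an integer $\ell\ge1$ put
\[
A_t^{(\ell)}=\{(x,y):\ (x,y')\in A_t\text{ for some $y'$ with }|y-y'|<t^\ell\}.
\]
This family is admissible if $(A_t)$ is.

\begin{lemma}\label{lem:compare}
Let $(B_t)$ be a base family, let $A_t\subset\R^N\times\R^p$ be admissible, and let $\Phi\colon\R^N\to\R^p$ be smooth. For every $\ell\ge1$,
\begin{equation}\label{eq:compare}
\limsup_{t\to0}\mathsf P_t\bigl((x,\Phi(x))\in A_t\bigr)\le\liminf_{t\to0}\mathsf P_t\bigl((x,\Phi(x))\in A_t^{(\ell)}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on the number $k$ of coordinates on which $\Phi$ depends, for all choices of the other data at once. If $k=0$, the probability on the left is a definable function of $t$ by (S2). It converges by (S3), and~\eqref{eq:compare} follows from $A_t\subset A_t^{(\ell)}$.

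Let $\Phi$ depend on $x_1,\dots,x_k$ with $k\ge1$. Fix $\eta>0$ and take $F,\rho,\kappa$ from Lemma~\ref{lem:coord}, with $\kappa$ rational. Up to a set whose probability is at most $\eta+o(1)$, the set $B_t$ is the disjoint union of the region $\dist(x_1,F)\ge\rho$ and the regions $|x_1-c|<t^\kappa$ for $c\in F$. It suffices to prove~\eqref{eq:compare} with both events intersected with one of these regions. We can then add the inequalities and let $\eta\to0$.

In the first region, condition on $x_1=s$. By Lemma~\ref{lem:coord}(i), replacing $p_t(s)\,ds$ by $p(s)\,ds$ changes both probabilities by $o(1)$. If $p(s)>0$, the slices of $B_t$ at $x_1=s$ form a base family for small $t$. The slices of $A_t$ are admissible, and $\Phi(s,\cdot)$ depends on $k-1$ coordinates. So~\eqref{eq:compare} holds for the conditional probabilities. Fatou's lemma, applied on both sides, gives it for their integrals.

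Now consider $B'_t=B_t\cap\{|x_1-c|<t^\kappa\}$. The probability $\mathsf P_t(B_t')$ converges by (S2) and (S3). If the limit is zero there is nothing to prove. Otherwise $(B'_t)$ is a base family, and it suffices to prove~\eqref{eq:compare} for it. Choose $J$ with $\kappa J>\ell+1$. By Taylor's formula there are smooth maps $\Phi_\alpha$ of $x_2,\dots,x_k$ such that
\[
\Bigl|\Phi(x)-\sum_{\alpha<J}(x_1-c)^\alpha\Phi_\alpha(x)\Bigr|<t^{\ell+1}\qquad\text{on $B'_t$, for small }t.
\]
Put $\Psi=(\Phi_\alpha)_{\alpha<J}$ and define the admissible family
\[
\tilde A_t=\Bigl\{\bigl(x,(y_\alpha)_\alpha\bigr):\ \Bigl(x,\sum_{\alpha<J}(x_1-c)^\alpha y_\alpha\Bigr)\in A_t^{(\ell+1)}\Bigr\}.
\]
For $x\in B'_t$, the relation $(x,\Phi(x))\in A_t$ implies $(x,\Psi(x))\in\tilde A_t$. Conversely, $(x,\Psi(x))\in\tilde A_t^{(\ell+1)}$ implies $(x,\Phi(x))\in A_t^{(\ell)}$, because $(J+2)t^{\ell+1}<t^\ell$ for small $t$. Since $\Psi$ depends on $k-1$ coordinates, the induction hypothesis completes the proof.
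\end{proof}

A family $(E_t)$ of subsets of $\X$ is \emph{tame} if, on a neighbourhood of each point, it is a fixed finite Boolean combination of families each of which is admissible in some smooth chart at that point.

\begin{proposition}\label{prop:ratio}
Let the system be piecewise smooth, and let $f\ge0$ be tame with $\mu(f=0)=0<\mu(f<t)$ for all $t>0$.
\begin{enumerate}[(i)]
\item There are $c,a>0$ and $b\ge0$ with $\mu(f<t)\sim ct^aL^b$.
\item If $E_{0,t},\dots,E_{q,t}$ are tame families and $E_t=\bigcap_{j=0}^qT^{-j}E_{j,t}$, then $\mu(E_t\mid f<t)$ converges as $t\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $I$ be a closed cube in a chart where $f$ is subanalytic, and suppose that $B_t=I\cap\{f<t\}$ has positive volume for all $t>0$. We first show that $\mathsf P_t(E_t)$ converges.

Splitting $E_t$ by itineraries, we may assume that $E_{j,t}\subset P_{a_j}$ for $j<q$. The maps $S_j=T_{a_{j-1}}\circ\dots\circ T_{a_0}$, with $S_0$ the identity, are smooth near the closure of the set of points with this itinerary. For every subcube $I'$ of $I$, the probability $\mathsf P_t(I')$ converges. We may therefore subdivide $I$, and discard the subcubes for which this limit is zero or which miss that closure. After this, and after splitting the Boolean combinations into disjoint intersections, we are in the following situation. Each $S_j$ is smooth near $I$, and on a neighbourhood of $S_j(I)$ we have
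\[
E_{j,t}=\bigcap_l\phi_{jl}^{-1}(A_{jl,t})
\]
for finitely many charts $\phi_{jl}$ and admissible families $A_{jl,t}$ of subsets of a fixed cube.

Extend $\Phi=(\phi_{jl}\circ S_j)_{j,l}$ from $I$ to a smooth map on $\R^N$, and put $A_t=\prod_{j,l}A_{jl,t}$. Then $E_t\cap I=\Phi^{-1}(A_t)\cap I$. Suppose that $x\in I$, that $\Phi(x)\notin A_t$, and that $\dist(\Phi(x),A_t)<t^\ell$. Let $j$ be the first index with $S_jx\notin E_{j,t}$. Then $S_jx=T^jx$, and $\phi_{jl}(T^jx)$ is within $t^\ell$ of $\partial A_{jl,t}$ for some $l$. By (S4), the invariance of $\mu$ and the bounds on $h$, such points $x$ have total volume $O(t^\ell)$. This is $o(\vol B_t)$ if $\ell$ is large. Lemma~\ref{lem:compare} now gives $\limsup\mathsf P_t(E_t)\le\liminf\mathsf P_t(E_t)$, as claimed.

Any tame set can be absorbed into $E_{0,t}$. By approximation, $\int_{E_t}\chi h\,d\mathsf P_t$ therefore converges for every continuous $\chi$. Cover $\X$ by the interiors of finitely many cubes $I_\alpha$ on which $f$ is subanalytic, and put $v_\alpha(t)=\vol(I_\alpha\cap\{f<t\})$. A partition of unity gives
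\[
\mu(E_t\cap\{f<t\})=\sum_\alpha(c_\alpha+o(1))\,v_\alpha(t)
\]
with constants $c_\alpha\ge0$. Each $v_\alpha$ either vanishes for small $t$ or is asymptotic to a positive multiple of some $t^aL^b$. Let $v$ be one of largest order. Then $\mu(E_t\cap\{f<t\})/v(t)$ converges. For $E_t=\X$ the limit is positive, since $h$ is bounded below. This proves both assertions; $a>0$ because $\mu(f<t)\to0$.
\end{proof}

\subsection{The anchored tail process}

The following counting argument will be used twice.

\begin{lemma}\label{lem:count}
For measurable sets $U,E$, integers $0\le q<r$ and either choice of sign,
\[
\mu\Bigl(U\cap\bigcup_{0<j<r}T^{\pm j}E\Bigr)\le\mu(U^{q,r})+(q+1)\mu(E).
\]
\end{lemma}

\begin{proof}
Put $U'=U\setminus U^{q,r}$. Two visits to $U'$ that are less than $r$ steps apart are at most $q$ steps apart. Hence $\sum_{0<j<r}\one_{U'}\circ T^{\pm j}\le q+1$. Integrate this over $E$ and use invariance.
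\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Proposition~\ref{prop:ratio}(i) gives~\eqref{eq:G}, so that $\zeta$ is defined and $x\mu(|\zeta_i|>bx)\to1/b$ as $x\to\infty$. Fix $q$ and put
\[
m_x=x\,\mu\bigl(x^{-1}(\zeta,\zeta\circ T,\dots,\zeta\circ T^q)\in\cdot\,\bigr).
\]
By the marginal limits, these measures are relatively compact as $x\to\infty$ for weak convergence on sets bounded away from the origin. No limit point charges a set $\{|y_{j,i}|=b\}$ with $b>0$. Consider the sets
\[
R=\bigl\{y:\ |y_{j,i}|>b_{j,i}\ \text{ and }\ y_{j,i}/|y_{j,i}|\in C_{j,i}\ \text{ for all }(j,i)\in\mathcal I\bigr\},
\]
where $\mathcal I\ne\emptyset$, $b_{j,i}>0$ and the $C_{j,i}$ are half-open boxes.

We claim that $m_x(R)$ converges. By stationarity, assume that $\mathcal I$ contains a pair $(0,i_0)$, and put $t=G_{i_0}^{-1}(1/(b_{0,i_0}x))$. The condition for $(j,i)$ says, up to a null set, that the $j$th iterate lies in
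\[
\bigl\{f_i<G_i^{-1}\bigl(b_{0,i_0}G_{i_0}(t)/b_{j,i}\bigr),\ \nu_i\in C_{j,i}\bigr\}.
\]
This is a tame family, because the threshold is definable in $t$. The claim follows from Proposition~\ref{prop:ratio}(ii) with $f=f_{i_0}$.

Given two limit points of $(m_x)$, restrict the endpoints of the boxes to a dense set of reals for which all the sets $R$ are continuity sets of both. Only countably many endpoints are excluded. These sets form a $\pi$-system that generates the Borel sets of the punctured space, and countably many of them cover that space. So the two limit points coincide.

Thus $(\zeta\circ T^j)$ is jointly regularly varying with index $1$. By~\cite[Theorems 2.1 and 3.1]{BS}, such a sequence has a tail process $Y$, with $\|Y_0\|$ Pareto distributed and independent of $Y/\|Y_0\|$. Since $\xi_n=\zeta/n$, this is the tail process of Section~\ref{sec:setting}. Regular variation also gives $n\mu(U_n(\tau))\to\hat\Gamma\tau$.

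Now assume $\D'$, and put $U=U_n(\tau)$. If a point of $U$ was in $U$ exactly $j$ steps earlier, with $q<j<r_n$, then at that time it was in $U^{q,r_n}$. By Lemma~\ref{lem:count}, such points have measure at most $\mu(U^{q_1,r_n})+(q_1+1)\mu(U^{q,r_n})$, for any $q_1$. Multiply by $n$ and let $n$, $q$ and $q_1$ tend to infinity, in this order. This shows that $\D'$ also holds backwards in time. The two conditions together are~\cite[Condition 4.1]{BS}, which implies that $Y\in l_0$ almost surely and that $\vartheta>0$~\cite[Section 4]{BS}.
\end{proof}

\section{Convergence of the multivariate point process}\label{sec:conv}

In this section $\psi$ is a tame observable over a piecewise smooth system that satisfies (M). We put $t_n=\lceil\log^2n\rceil$.

\subsection{Mixing of rare events}

Following~\cite{Sa}, we measure the regularity of a bounded function by
\[
[\varphi]=\sup_{0<r\le1}\frac1r\int\osc\bigl(\varphi,B(x,r)\bigr)\,d\mu(x),
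\]
where $\osc$ is the supremum minus the infimum. We need four simple properties.

First, a Lipschitz function of $\varphi_1,\dots,\varphi_k$ has seminorm at most a constant times $\sum_l[\varphi_l]$. This includes products of functions with values in $[0,1]$.

Second, $[\varphi\circ T]\le C([\varphi]+\sup|\varphi|)$. Indeed, by (S4), the ball $B(x,r)$ lies in a single $P_a$ for all $x$ outside a set of measure $O(r)$. For these $x$ its image lies in $B(Tx,Cr)$, and $\mu$ is invariant.

Third, if $0\le\varphi\le1$, then $\varphi^r(x)=\sup_y(\varphi(y)-\dist(x,y)/r)$ satisfies
\begin{equation}\label{eq:smooth}
\varphi\le\varphi^r\le1,\qquad\Lip\varphi^r\le1/r,\qquad\int(\varphi^r-\varphi)\,d\mu\le r[\varphi].
\end{equation}

Fourth, apply (S4) in finitely many charts for $(f_i,\nu_i)$. It shows that the indicators of $U_{n,i}(\tau)$, and of $\{\xi_{n,i}\in R\}$ for a semialgebraic set $R$, have seminorms bounded uniformly in $n$. Let $z_n$ be obtained from $\xi_n$ by truncating the length of each component at $n$. The indicators of all sublevel sets of the real coordinates of $z_n$ have uniformly bounded seminorms, for the same reason. Integrating over the levels shows that these coordinates have seminorm $O(n)$.

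\begin{lemma}\label{lem:mix}
Fix $C_0$. If $k\le C_0n$, $t\ge t_n$ and $\varphi_0,\dots,\varphi_k\colon\X\to[0,1]$ satisfy $[\varphi_l]\le C_0n$, then
\[
\Cov\Bigl(\varphi_0,\prod_{l=1}^k\varphi_l\circ T^{t+l}\Bigr)=O(n^{-2}),
\]
uniformly in these data. In particular, $\D$ holds.
\end{lemma}

\begin{proof}
Replace each $\varphi_l$ by $\varphi_l^r$ with $r=n^{-4}$. By~\eqref{eq:smooth}, this changes the covariance by $O(n^{-2})$. By (M), the new covariance is $O(\theta^{t_n}n^5)$. The indicators in $\D$ have bounded seminorms by the properties above.
\end{proof}

\subsection{Convergence of clusters}

The next proposition is a version of the convergence theorems of~\cite{BPS,FFT,Cor}. We include a proof, which uses the usual telescoping argument for dynamical extremes~\cite{Col,FF}.

\begin{proposition}\label{prop:conv}
If $\D'$ holds for every $r_n=o(n)$, then $N_n\to N_\infty$ weakly for every $k_n\to\infty$ with $k_n=o(n)$.
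\end{proposition}

\begin{proof}
By~\cite[Proposition 4.1]{BP}, it suffices to prove convergence of $\E e^{-N_n(F)}$ for bounded Lipschitz functions $F\ge0$ with bounded support. Let $F(t,y)$ vanish when $t\ge t_*$ or $\|y\|\le c$. Fix $c'\in(0,c)$ and $q\ge1$, and put
\[
U=\{\|\xi_n\|>c\},\qquad U'=\{\|\xi_n\|>c'\},\qquad J=\lceil(t_*+1)n\rceil .
\]
For $q\le j\le J$, let $A_j$ be the event that the orbit is in $U$ at time $j$ and not at times $j-q,\dots,j-1$. Define
\[
\beta_j=\one_{A_j}\Bigl(1-\exp\bigl(-F\bigl(j/n,\tilde\pi(z_n\circ T^{j-q},\dots,z_n\circ T^{j+q})\bigr)\bigr)\Bigr),\qquad \Pi_j=\prod_{l=j}^J(1-\beta_l),
\]
with $\Pi_j=1$ for $j>J$.

\emph{From blocks to windows.} Consider the event that, up to time $J+q$, no visit to $U'$ is within $q$ of a multiple of $r_n$, no two visits to $U'$ are at a distance in $(q,r_n)$, and $\xi_n=z_n$ along the orbit. Its complement has measure at most
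\[
O(qk_n/n)+(J+q+1)\mu\bigl((U')^{q,r_n}\bigr)+O(1/n).
\]
By $\D'$, this tends to zero as $n\to\infty$ and then $q\to\infty$. On this event, each block in $[0,J]$ of norm greater than $c$ contains exactly one $j$ for which $A_j$ occurs, and the other blocks contain none. The window $[j-q,j+q]$ lies in the block and contains all its visits to $U'$. Hence the block and the window are at distance at most $c'$ in $\tilde l_0$. Their time coordinates differ by $o(1)$. On this event we therefore have
\[
|e^{-N_n(F)}-\Pi_q|\le\Lip(F)\,(c'+o(1))\sum_{j\le J}\one_U\circ T^j .
\]
The expectation of the last sum is bounded independently of $n$, $q$ and $c'$.

\emph{Factorisation.} We have $\E\Pi_j=\E\Pi_{j+1}-\E(\beta_j\Pi_{j+1})$. Since $\beta_j\beta_l=0$ for $j<l\le j+q$, replacing $\Pi_{j+1}$ by $\Pi_{j+t_n+1}$ in the last term costs at most $\mu(U^{q,t_n+1})$. Lemma~\ref{lem:mix} then factorises that term with error $O(n^{-2})$. Replacing $\E\Pi_{j+t_n+1}$ by $\E\Pi_{j+1}$ in the product costs at most $t_n\mu(U)^2$. Thus, uniformly in $j$,
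\[
\bigl|\E\Pi_j-(1-\E\beta_j)\E\Pi_{j+1}\bigr|\le\mu(U^{q,t_n+1})+o(1/n).
\]
Iterating, and using $\E\beta_j=O(1/n)$ and $\D'$, we see that $\E\Pi_q-\exp(-\sum_j\E\beta_j)$ tends to zero as $n\to\infty$ and then $q\to\infty$.

\emph{The limit.} The polar decomposition of $Y$ gives $\mathbb P(\|Y_l\|=1)=0$ for all $l$. By Theorem~\ref{thm:main}(a),
\[
\sum_j\E\beta_j\to\frac{\hat\Gamma}{c}\int_0^\infty\E\Bigl[1-e^{-F(t,\,c\tilde\pi(Y_{-q},\dots,Y_q))};\ \max_{-q\le l<0}\|Y_l\|\le1\Bigr]dt .
\]
Let $q\to\infty$, using $Y\in l_0$, and then let $c'\to0$. We obtain
\[
\E e^{-N_n(F)}\to\exp\Bigl(-\iint(1-e^{-F})\,d\eta_c\,dt\Bigr),\qquad\eta_c=\frac{\vartheta\hat\Gamma}{c}\,\mathcal L\bigl(c\,\tilde\pi(Z)\bigr).
\]
The same $F$ can be used with any smaller $c$. Hence the measures $\eta_c$ are the restrictions to $\{\|y\|>c\}$ of a single measure $\eta$. For all $c>0$ and Borel sets $B$ it satisfies
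\[
\eta\bigl(\|y\|>c,\ y/\|y\|\in B\bigr)=\frac{\vartheta\hat\Gamma}{c}\,\mathbb P(\tilde\pi(Q)\in B).
\]
So $\mathrm{Leb}\times\eta$ is the intensity of $N_\infty$, and the limit above is its Laplace functional.
\end{proof}

\section{Systems covered by the theorem}\label{sec:systems}

To prove Theorem~\ref{thm:main}(b), it remains to verify $\D'$. We fix $\tau>0$ and $r_n=o(n)$, and write $U_n=U_n(\tau)$.

\subsection{Expanding maps}

\begin{proposition}\label{prop:L}
For a tame observable over a piecewise smooth system, \textup{(L)} implies $\D'$.
\end{proposition}

\begin{proof}
This is the usual argument for decay against $L^1$. Apply~\eqref{eq:smooth} to $\one_{U_n}$ with $r=\theta^{j/2}$. Since $[\one_{U_n}]$ is bounded, (L) gives
\[
\mu(U_n\cap T^{-j}U_n)\le\mu(U_n)\bigl(\mu(U_n)+C\theta^{j/2}\bigr).
\]
Hence $n\mu(U_n^{q,r_n})\le C(r_n/n+\theta^{q/2})$.
\end{proof}

A smooth expanding map has a continuous positive invariant density. The iterates of its normalised transfer operator on Lipschitz functions converge uniformly at an exponential rate~\cite[Chapters 11 and 12]{VO}, and this gives (L).

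\begin{remark}
Condition (L) also holds for the mixing piecewise expanding maps of a cube studied by Saussol~\cite{Sa}, when the invariant density is bounded away from zero. Suppose such a map has finitely many branches with tame domains, each extending to a smooth diffeomorphism near the closure of its domain. Viewed on the torus, it is then a piecewise smooth system. Indeed, its transfer operator $\mathcal L$ preserves the $L^\infty$ closure of the span of the indicators of tame sets, and $\mathcal L^k1\to h$ in $L^\infty$.
\end{remark}

\subsection{Partially hyperbolic diffeomorphisms}

Let the system be conservative partially hyperbolic. We write $B^u(x,R)$ for balls in unstable leaves, and $u=\dim E^u$. Two standard facts are used~\cite{Pe}. Backward iterates contract distances in unstable leaves by a factor $C\lambda^{-j}$, with $\lambda>1$. In a foliation box, the conditional measures of $\mu$ on unstable plaques are uniformly comparable with leaf volume.

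\begin{lemma}\label{lem:wall}
Let $S$ be a finite union of $u$-walls. There are $C,R_0>0$ with the following property. If $R\le R_0$, $a>0$, and $E,\hat E$ are Borel sets with $B^u(x,R)\subset\hat E$ for all $x\in E$, then
\[
\mu\bigl(E\cap\{\dist(\cdot,S)\le a\}\bigr)\le C\frac aR\,\mu(\hat E).
\]
\end{lemma}

\begin{proof}
We may assume that $a\le R$ and that $S$ is one wall, with function $g$. The $a$-neighbourhood of $S$ lies in $\{|g|\le Ca\}$. If $R_0$ is small, then on every unstable $R$-ball that meets this neighbourhood, the derivative of $g$ in some fixed coordinate direction of the leaf is bounded away from zero. By Fubini's theorem, the neighbourhood has leaf volume at most $CaR^{u-1}$ in each such ball.

Cover $\X$ by finitely many foliation boxes, each contained in a larger box that also contains the unstable $R_0$-balls around its points. In each plaque of a smaller box, choose a maximal $R$-separated subset of $E$. The $R$-balls around the chosen points cover the part of $E$ in that plaque. The $R/2$-balls are disjoint, lie in $\hat E$, and have leaf volume at least $cR^u$. This proves the inequality on each plaque. Integrate over the plaques and sum over the boxes.
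\end{proof}

\begin{proposition}\label{prop:hyp}
If the system is conservative partially hyperbolic, \textup{(M)} holds, and $\psi$ is tame and transversal, then $\D'$ holds.
\end{proposition}

\begin{proof}
For a given $\eta$, take the sets of Definition~\ref{def:trans} and put $\Omega_n=\bigcup_i\Omega_{n,i}$. We claim that
\begin{equation}\label{eq:pair}
\mu(\Omega_n\cap T^{-j}\Omega_n)\le\frac{C_\eta}{n}\bigl(\lambda^{-j}+n^{-1/N}\bigr)\qquad(j\ge1).
\end{equation}
Fix $i,i'$, and apply~\eqref{eq:trans} to $x\in\Omega_{n,i}$ and $x'=T^jx\in\Omega_{n,i'}$. Consider the points $x$ for which the first alternative holds, and write $w=w_{n,i}$. Those with $w(x)=0$ form a null set, since walls are null. For dyadic $a$ put
\[
E_a=\{a\le w<2a\},\qquad\hat E_a=\{a/2\le w<3a\}\subset U_n.
\]
Each point belongs to at most three of the sets $\hat E_a$. If $E_a\neq\emptyset$, then $U_n$ contains a ball of radius $a$, so $a\le Cn^{-1/N}$. Let $R=\min(R_0,c\lambda^ja)$ with a small constant $c$. Since $w$ is $1$-Lipschitz, every unstable $R$-ball centred in $T^jE_a$ lies in $T^j\hat E_a$. Lemma~\ref{lem:wall} gives
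\[
\mu\bigl(T^jE_a\cap\{\dist(\cdot,S^u)\le2\Lambda a\}\bigr)\le C_\eta\bigl(\lambda^{-j}+n^{-1/N}\bigr)\mu(\hat E_a).
\]
Summing over $a$ gives the required bound for the first alternative. The second is treated in the same way, starting from $x'$ and using $T^{-1}$ and stable leaves. This proves~\eqref{eq:pair}.

Use~\eqref{eq:pair} for $j\le t_n$. For $j>t_n$, Lemma~\ref{lem:mix} gives $\mu(U_n\cap T^{-j}U_n)=O(n^{-2})$. Hence
\begin{equation}\label{eq:core}
\limsup_nn\mu(\Omega_n^{q,r_n})\le C_\eta\lambda^{-q}.
\end{equation}

It remains to control returns to the discarded part of $U_n$. Choose $q_1$ with $C_\eta\lambda^{-q_1}\le\eta$. Let $\Omega'_n$ be a second family of the same kind, for the parameter $\eta/(q_1+1)$. A point of $U_n^{q,r_n}$ satisfies at least one of the following:
\begin{itemize}
\item it lies outside $\Omega_n\cap\Omega'_n$;
\item it lies in $(\Omega'_n)^{q,r_n}$;
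\item it lies in $\Omega_n$ and visits $U_n\setminus\Omega'_n$ at some time $0<j<r_n$.
\end{itemize}
Multiply the measures of these sets by $n$ and take upper limits in $n$. The first contributes at most $2\eta$. The second contribution tends to zero as $q\to\infty$, by~\eqref{eq:core} for $\Omega'_n$. By Lemma~\ref{lem:count}, the third is at most
\[
\limsup_nn\bigl(\mu(\Omega_n^{q_1,r_n})+(q_1+1)\mu(U_n\setminus\Omega_n')\bigr)\le2\eta.
\]
Since $\eta$ is arbitrary, $\D'$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In both cases (M) holds. Lemma~\ref{lem:mix} gives $\D$, Proposition~\ref{prop:L} or~\ref{prop:hyp} gives $\D'$, and Proposition~\ref{prop:conv} gives the convergence.
\end{proof}

Condition (M) follows from classical results in the two cases of Corollary~\ref{cor:main}(2).

\begin{lemma}\label{lem:M}
Smooth Anosov diffeomorphisms preserving a smooth volume, and ergodic toral automorphisms, are conservative partially hyperbolic and satisfy \textup{(M)}.
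\end{lemma}

\begin{proof}
In the Anosov case, take a Markov partition. Cylinders on the coordinates $[-k,k]$ have exponentially small diameter, and the coded measure is an exponentially $\psi$-mixing Gibbs measure~\cite{Bo}. Replace each $\varphi_l$ by a function of the coordinates in $[-t/3,t/3]$. The error is at most $C\theta^t\sum_l\Lip\varphi_l$. The two factors of the covariance then depend on coordinates separated by a gap of at least $t/3$, so their covariance is $O(\theta^t)$.

Let $T$ be an ergodic toral automorphism. No eigenvalue is a root of unity, so $E^s,E^u\ne0$ by Kronecker's theorem. Let $\pi_s$ be the orthogonal projection onto $E^s$. Katznelson's lemma~\cite[Lemma 3]{Ka}, applied to the transpose of $T$, gives
\begin{equation}\label{eq:katz}
|\pi_s\mathbf k|\ge c|\mathbf k|^{-N}\qquad(\mathbf k\in\Z^N\setminus\{0\}).
\end{equation}
The product $W=\prod_{l\ge1}\varphi_l\circ T^{t+l}$ satisfies $|W(x+v)-W(x)|\le C\lambda^{-t}|v|\sum_l\Lip\varphi_l$ for $v\in E^s$. Average over a centred Gaussian vector $v\in E^s$ with covariance $R^2I$, where $R=\lambda^{t/2}$. Up to an error $C\lambda^{-t/2}\sum_l\Lip\varphi_l$, the covariance in (M) equals $\Cov(\bar\varphi_0,W)$, where $\bar\varphi_0=\E\varphi_0(\cdot-v)$. By Parseval's identity and~\eqref{eq:katz},
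\[
\Bigl\|\bar\varphi_0-\int\varphi_0\,d\mu\Bigr\|_2\le C\Lip(\varphi_0)\sup_{\mathbf k\ne0}|\mathbf k|^{-1}e^{-cR^2|\mathbf k|^{-2N}}\le CR^{-1/N}\Lip\varphi_0 .
\]
This proves (M).
\end{proof}

\subsection{Checking transversality}

Let $K$ be a compact smooth submanifold of $\X$ or, if $\X$ is a torus, a compact subanalytic set. Let $k<N$ be its dimension. Call $K$ \emph{$u$-transversal} if $E^u_x\not\subset T_xK$ for almost every $x\in K$ with respect to the Hausdorff measure $\mathcal H^k$. Define $s$-transversal in the same way.

\begin{proposition}\label{prop:geom}
Let $\psi$ be tame, and suppose that each $f_i$ is Lipschitz and comparable with $\dist(\cdot,K_i)$, for a set $K_i$ as above. Then $\psi$ is transversal in each of the following cases.
\begin{enumerate}[(1)]
\item Every $K_i$ is both $u$-transversal and $s$-transversal.
\item The $K_i$ have the same dimension, and they are all $u$-transversal or all $s$-transversal.
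\end{enumerate}
\end{proposition}

\begin{proof}
Let $k_i=\dim K_i$ and $\eps_i=G_i^{-1}(\tau/n)$. The $\eps$-neighbourhood of $K_i$ has volume comparable with $\eps^{N-k_i}$, so $\eps_i\asymp n^{-1/(N-k_i)}$. We have $w_{n,i}\ge(\eps_i-f_i)/\Lip f_i$. By~\eqref{eq:G}, the proportion of $U_{n,i}(\tau)$ where $f_i\ge(1-\delta)\eps_i$ tends to $1-(1-\delta)^{a_i}$. After discarding a small proportion we thus have $w_{n,i}\ge c\eps_i$.

Suppose that $K_i$ is $u$-transversal. Let $\Sigma$ consist of the points near which $K_i$ is not a $C^1$ submanifold of dimension $k_i$, together with those where its tangent space contains $E^u$. This set is compact and $\mathcal H^{k_i}$-null. Cover it by a finite union $O$ of open balls with $\mathcal H^{k_i}(K_i\cap O)<\delta$. The $\eps$-neighbourhood of $K_i\cap O$ has volume at most $(C\delta+o(1))\eps^{N-k_i}$. For submanifolds this follows from tubular coordinates, if the radii are chosen so that $K_i\cap\partial O$ is $\mathcal H^{k_i}$-null. For subanalytic sets it follows from the covering estimates of~\cite[Chapters 3 and 5]{YC}.

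The compact set $K_i\setminus O$ is covered by finitely many $u$-walls, since near each of its points some defining function of $K_i$ has nonzero derivative on $E^u$. After discarding another small proportion of $U_{n,i}(\tau)$, we therefore have $\dist(\cdot,S^u)\le C\eps_i$. The same argument applies with $s$ in place of $u$.

In case (1), the first alternative of~\eqref{eq:trans} holds if $\eps_{i'}\le\eps_i$, and the second holds otherwise. In case (2) all the $\eps_i$ are comparable, so one fixed alternative always holds.
\end{proof}

A Morse--Bott function is covered by taking its square root. Case (2) includes every segment for a hyperbolic automorphism of the two-torus, which is the setting of~\cite[Theorem 2.1]{CHN}, and gives convergence of the whole cluster process there.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Case (1) satisfies (L), and case (2) follows from Lemma~\ref{lem:M}. In case (3) the functions $f_i=\dist(\cdot,K_i)$ are subanalytic, so $\psi$ is tame. Let $k=\dim K_i$, and let $V$ be a connected component of the set of points near which $K_i$ is an analytic submanifold of dimension $k$. The condition $E^u\subset T_xV$ is analytic in $x$. If it held on a set of positive measure, it would hold on all of $V$, and $V$ would contain an open piece of an unstable leaf. The analytic function that defines $K_i$ would then vanish on the whole leaf. But the leaf is dense, because no nonzero integer vector is orthogonal to $E^u$, by~\eqref{eq:katz} for $T^{-1}$. This is a contradiction. So $K_i$ is $u$-transversal, and likewise $s$-transversal. Proposition~\ref{prop:geom} reduces case (3) to case (2).
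\end{proof}

\section{Consequences and limits of the point process convergence}\label{sec:cons}

\subsection{Maxima and the spectral measure}

The law of the componentwise maxima in~\cite{AFFT} and its spectral representation in~\cite{Cor} assume that certain limits exist. In our setting no such assumption is needed.

\begin{corollary}\label{cor:max}
Under the hypotheses of Theorem~\ref{thm:main}(b), for all $\tau_1,\dots,\tau_d>0$,
\[
\mu\Bigl(\max_{0\le j<n}|\psi_i\circ T^j|\le u_{n,i}(\tau_i)\text{ for all }i\Bigr)\to\exp\Bigl(-\int\max_i\frac{\tau_i}{\omega_i}\,H(d\omega)\Bigr),
\]
where $H$ is $\vartheta\hat\Gamma$ times the law of $(1/\sup_j|Q_{j,i}|)_{i\le d}$.
\end{corollary}

\begin{proof}
Let $A=\{y:\max_i\tau_i\sup_j|y_{j,i}|>1\}$. Up to a set of measure $o(1)$, the event is $\{N_n((0,1]\times A)=0\}$. The set $A$ is bounded away from $0$, and $\eta(\partial A)=0$ by homogeneity. Finally, $\eta(A)=\vartheta\hat\Gamma\,\E\max_i\tau_i\sup_j|Q_{j,i}|$.
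\end{proof}

If all $\tau_i=1$, the limit is $e^{-\vartheta\hat\Gamma}$, and stationarity gives
\begin{equation}\label{eq:last}
\vartheta\hat\Gamma=\lim_{q\to\infty}\lim_{n\to\infty}n\mu\Bigl(U_n(1)\setminus\bigcup_{j=1}^qT^{-j}U_n(1)\Bigr).
\end{equation}

\begin{example}
Let $T(x,y)=(2x,2y)$ on $\mathbb T^2$, $d=1$ and $f_1=|\sin\pi x\,\sin\pi y|$. Then $\mu(f_1<\eps)\sim c\eps|\log\eps|$. The part of this set outside a fixed neighbourhood of the origin has measure $O(\eps)$. At the origin, $f_1\circ T^j/f_1\to4^j$. Hence $\|Y_j\|=4^{-j}\|Y_0\|$ for $j\ge0$, and $\vartheta=3/4$. For the distance to the same zero set one finds $\|Y_j\|=2^{-j}\|Y_0\|$ and $\vartheta=1/2$. So the limit depends on the singularities of the observable, and not only on its extremal set.
\end{example}

\subsection{The role of the hypotheses}

By~\eqref{eq:thresholds}, a tail process satisfies $\mathbb P(|Y_{j,i}|=1)=0$. Its existence therefore forces the convergence of $\mu(T^{-j}U_{n,2}(1)\mid U_{n,1}(1))$ for every $j\ge0$. This convergence fails in the next two examples.

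\begin{example}[Finite smoothness of the map is not enough]
Fix an integer $k\ge2$. Let $T(x,y)=(2x+\phi(y),2y)$ on $\mathbb T^2$, where
\[
\phi(y)=(4y)^k\sin^2\log\log(1/|y|)
\]
near $0$, and $\phi$ is cut off smoothly at a small scale. Then $T$ is a $C^{k-1}$ expanding map that preserves Lebesgue measure. Take the tame functions given near their only zeros by
\[
f_1=\max(|x-1/4|^{1/k},|y|),\qquad f_2=\max(|x-1/2|^{1/k},|y|).
\]
Both sets $\{f_i<\eps\}$ have measure $4\eps^{k+1}$. Rescaling the first one gives
\[
\mu(f_2\circ T<\eps\mid f_1<\eps)=\tfrac14\vol\bigl\{(\alpha,\beta):|\alpha|<1,\ |\beta|<\tfrac12,\ |2\alpha+\eps^{-k}\phi(\eps\beta)|<1\bigr\}.
\]
Take $\eps=(4n)^{-1/(k+1)}$. Along a subsequence where $\sin^2\log\log(1/\eps)\to0$, the limit is $1/4$. Along one where it tends to $1$, we have $\eps^{-k}\phi(\eps\beta)\to(4\beta)^k$. The limit is then strictly smaller, because the admissible interval of $\alpha$ has length less than $1$ when $|\beta|>1/4$. Both subsequences exist, so there is no tail process.
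\end{example}

\begin{example}[Smoothness of the observable is not enough]
Let $T$ be the doubling map of the circle. Near $0$ put $f_1(x)=|x|$, and
\[
f_2(x)=x\ \text{ for }x\ge0,\qquad f_2(x)=|x|\bigl(2+\sin\log\log(1/|x|)\bigr)\ \text{ for }x<0.
\]
Extend both functions to be positive and smooth away from $0$. The observables $\psi_i=1-e^{-1/f_i}$ are $C^\infty$. The set $U_{n,1}(1)$ is a symmetric interval around $0$. The set $U_{n,2}(1)$ has asymptotically the same length, but the ratio of its two sides oscillates between $1$ and $3$. Hence $\mu(U_{n,2}(1)\mid U_{n,1}(1))$ has both $1$ and $3/4$ as limit points.
\end{example}

\begin{example}[Transversality cannot be omitted]
Let $T$ be the automorphism $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ of $\mathbb T^2$. In orthonormal coordinates at the origin, $T(x,y)=(\lambda x,\lambda^{-1}y)$ with $\lambda>1$. For a small $a>0$, let $f_1$ be the distance to the stable segment $\{0\}\times[-a,a]$, and $f_2$ the distance to the unstable segment $[-a,a]\times\{0\}$. The observable $\psi_i=1/f_i$ is tame, so it has a tail process, and $\D$ holds. Each component alone is transversal by Proposition~\ref{prop:geom}(2), so its point process and its maxima converge. We show that the joint law of the maxima does not.

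Write $R(\alpha,\beta)=\{|x|<\alpha,\ |y|<\beta\}$, $\eps=1/(4an)$ and $\rho=1/(2\sqrt n)$. Up to measure $O(n^{-2})$, the sets $U_{n,1}(1)$ and $U_{n,2}(1)$ are $R(\eps,a)$ and $R(a,\eps)$. Write $a/\rho=\lambda^{j_n+s_n}$, with $j_n$ an integer and $s_n\in[0,1)$. Then
\[
T^{j_n}R(\eps,a)=R(\rho\lambda^{-s_n},\rho\lambda^{s_n}),\qquad T^{-j_n}R(a,\eps)=R(\rho\lambda^{s_n},\rho\lambda^{-s_n}).
\]
Replacing the two sets by these images changes the probability of avoiding both for $n$ steps by $O(j_n/n)=o(1)$. Along a subsequence with $s_n\to s$, we may also replace $s_n$ by $s$. The resulting rectangles are the exceedance sets of the functions $\max(\lambda^{\pm s}|x|,\lambda^{\mp s}|y|)$. These are tame, Lipschitz and comparable with the distance to the origin, so Proposition~\ref{prop:geom} and Corollary~\ref{cor:max} apply to them.

For $s=0$ the two rectangles coincide, and~\eqref{eq:last} equals $1-\lambda^{-1}$. For $s=1/4$ their union is $R\cup SR$, where $R$ is the first rectangle and $S(x,y)=(\lambda^{1/2}x,\lambda^{-1/2}y)$. A point of this union never returns under the linear map $S^2$ exactly when its $S$-orbit last visits $R$ at time $0$ or $-1$. So~\eqref{eq:last} equals $2(1-\lambda^{-1/2})$.

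Both $0$ and $1/4$ are limit points of $(s_n)$. The probability that neither component exceeds $u_{n,i}(1)$ during the first $n$ steps therefore has the two distinct limit points
\[
\exp\bigl(-(1-\lambda^{-1})\bigr)\qquad\text{and}\qquad\exp\bigl(-2(1-\lambda^{-1/2})\bigr).
\]
Here a large value of the first component is followed by a large value of the second after a time of order $\log n$. The tail process, which records only bounded lags, cannot detect this.
\end{example}

\begin{thebibliography}{AFFR16}

\bibitem[AFFT26]{AFFT} R. Aimino, A. C. M. Freitas, J. M. Freitas and M. Todd, \emph{Multivariate extreme values for dynamical systems}, Nonlinearity \textbf{39} (2026), 015023.

\bibitem[AFFR16]{AFFR} D. Azevedo, A. C. M. Freitas, J. M. Freitas and F. B. Rodrigues, \emph{Clustering of extreme events created by multiple correlated maxima}, Phys. D \textbf{315} (2016), 33--48.

\bibitem[BP19]{BP} B. Basrak and H. Planini\'c, \emph{A note on vague convergence of measures}, Statist. Probab. Lett. \textbf{153} (2019), 180--186.

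\bibitem[BPS18]{BPS} B. Basrak, H. Planini\'c and P. Soulier, \emph{An invariance principle for sums and record times of regularly varying stationary sequences}, Probab. Theory Related Fields \textbf{172} (2018), 869--914.

\bibitem[BS09]{BS} B. Basrak and J. Segers, \emph{Regularly varying multivariate time series}, Stochastic Process. Appl. \textbf{119} (2009), 1055--1080.

\bibitem[Bow75]{Bo} R. Bowen, \emph{Equilibrium states and the ergodic theory of Anosov diffeomorphisms}, Lecture Notes in Math. 470, Springer, 1975.

\bibitem[CHN21]{CHN} M. Carney, M. Holland and M. Nicol, \emph{Extremes and extremal indices for level set observables on hyperbolic systems}, Nonlinearity \textbf{34} (2021); arXiv:1909.04748.

\bibitem[CM11]{CM} R. Cluckers and D. J. Miller, \emph{Stability under integration of sums of products of real globally subanalytic functions and their logarithms}, Duke Math. J. \textbf{156} (2011), 311--348.

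\bibitem[Col01]{Col} P. Collet, \emph{Statistics of closest return for some non-uniformly hyperbolic systems}, Ergodic Theory Dynam. Systems \textbf{21} (2001), 401--420.

\bibitem[CLR00]{CLR} G. Comte, J.-M. Lion and J.-P. Rolin, \emph{Nature log-analytique du volume des sous-analytiques}, Illinois J. Math. \textbf{44} (2000), 884--888.

\bibitem[Cor26]{Cor} A. Corveddu, \emph{Spectral measure and tail process for multivariate dynamical extremes}, arXiv:2610.16999 (2026).

\bibitem[CFFT25]{CFFT} R. Couto, A. C. M. Freitas, J. M. Freitas and M. Todd, \emph{A functional limit theorem for a dynamical system with an observable maximised on a Cantor set}, arXiv:2504.12534 (2025).

\bibitem[DM96]{DM} L. van den Dries and C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. \textbf{84} (1996), 497--540.

\bibitem[FGGV18]{FGGV} D. Faranda, H. Ghoudi, P. Guiraud and S. Vaienti, \emph{Extreme value theory for synchronization of coupled map lattices}, Nonlinearity \textbf{31} (2018), 3326--3358.

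\bibitem[FF08]{FF} A. C. M. Freitas and J. M. Freitas, \emph{On the link between dependence and independence in extreme value theory for dynamical systems}, Statist. Probab. Lett. \textbf{78} (2008), 1088--1093.

\bibitem[FFT25]{FFT} A. C. M. Freitas, J. M. Freitas and M. Todd, \emph{Enriched functional limit theorems for dynamical systems}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (2025); arXiv:2011.10153.

\bibitem[HV20]{HV} N. Haydn and S. Vaienti, \emph{Limiting entry and return times distribution for arbitrary null sets}, Comm. Math. Phys. \textbf{378} (2020), 149--184.

\bibitem[Kat71]{Ka} Y. Katznelson, \emph{Ergodic automorphisms of $T^n$ are Bernoulli shifts}, Israel J. Math. \textbf{10} (1971), 186--195.

\bibitem[LD26]{LD} \emph{Large deviations for heavy tailed observations along chaotic orbits}, preprint, arXiv:2612.08460 (2026).

\bibitem[LR97]{LR} J.-M. Lion and J.-P. Rolin, \emph{Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles}, Ann. Inst. Fourier \textbf{47} (1997), 859--884.

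\bibitem[PS20]{PS} F. P\`ene and B. Saussol, \emph{Spatio-temporal Poisson processes for visits to small sets}, Israel J. Math. \textbf{240} (2020), 625--665.

\bibitem[Pes04]{Pe} Ya. Pesin, \emph{Lectures on partial hyperbolicity and stable ergodicity}, European Mathematical Society, 2004.

\bibitem[Sau00]{Sa} B. Saussol, \emph{Absolutely continuous invariant measures for multidimensional expanding maps}, Israel J. Math. \textbf{116} (2000), 223--248.

\bibitem[VO16]{VO} M. Viana and K. Oliveira, \emph{Foundations of ergodic theory}, Cambridge University Press, 2016.

\bibitem[Yan19]{Ya} F. Yang, \emph{Rare event process and entry times distribution for arbitrary null sets on compact manifolds}, arXiv:1905.09956 (2019).

\bibitem[YC04]{YC} Y. Yomdin and G. Comte, \emph{Tame geometry with application in smooth analysis}, Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}

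\end{document}
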